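# An Elementary Convergence Proof for the Smallest Ellipsoid Containing a $p$-Sum of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Halder's method for enclosing the $p$-sum of two ellipsoids, in which a scalar fixed point recursion selects a member of a family of outer ellipsoids. We give a short, self-contained proof that the family contains the $p$-sum, that the recursion has exactly one fixed point, and that it converges from every initial guess. The proof treats the relevant sums one term at a time. It needs no polynomial root counting, no concavity and no contraction mapping theorem, and it yields a sharp geometric rate. We also correct an exponent: for $p>1$, the recursion as printed converges, but its limit does not in general minimize the volume. The same proof covers the printed recursion and the corrected one.

## I. Introduction

In guaranteed estimation and reachability analysis, uncertain quantities are often confined to ellipsoids [1], [2]. Combining two such sets rarely gives another ellipsoid, so the result has to be enclosed in one, preferably of small volume. Firey's $p$-sum [3] describes a range of such combinations, with the Minkowski sum at $p=1$.

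Halder [4] constructed a one-parameter family of ellipsoids containing the $p$-sum of two centered ellipsoids. His main result [4, Theorem 3] is the global convergence of a recursion for the parameter. It extends the case $p=1$ in [5], where the recursion is credited to Sra. The argument in [4] has three stages. Containment comes from a super-additivity lemma and a completion of squares. Uniqueness of the parameter comes from an expansion in elementary symmetric polynomials and Descartes' rule of signs, with a second derivative test for minimality. Convergence is deduced from the concavity and monotonicity of a quotient of two sums, which are asserted without proof, together with nonlinear Perron–Frobenius theory [6] and Banach's theorem.

For $p=1$, uniqueness of the optimal parameter goes back to Chernousko [7] (see [5, Remark 1]), and Durieu, Walter and Polyak [8] proved that the volume minimization is convex. For Minkowski sums of matrix ellipsoids, Kaminaga and Sasahara analyzed a related iteration through Zangwill's theorem [9] and found a convex reformulation [10].

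The closest precedent for our convergence estimate is the analysis of Lewis weights by Cohen and Peng [11, Lemma 3.2 and Corollary 3.4], which has a block version in [12]. They track multiplicative errors through matrix inequalities and then apply Banach's theorem. We borrow the idea of tracking multiplicative errors, which also underlies Thompson's metric [13]. Here it reduces to the fact that an average lies between the numbers averaged.

This paper makes two contributions. (i) We replace each of the three stages of [4] by a few lines of scalar reasoning (Sections III–V). Our Theorems 1–3 contain the theorems with the same numbers in [4], and add a rate of convergence. (ii) We show that the identification in [4] of the fixed point with the volume minimizer fails for $p>1$, and we repair it (Section IV). As in [4], "minimum volume" always means minimum within the parametric family.

## II. Preliminaries

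*1) Convex Geometry:* A compact convex set $\mathcal K\subset\mathbb R^d$ has the positively homogeneous support function $h_{\mathcal K}(y):=\max_{x\in\mathcal K}\langle x,y\rangle$. The inclusion $\mathcal K\subseteq\mathcal K'$ is equivalent to $h_{\mathcal K}\le h_{\mathcal K'}$.

**Definition 1** ($p$-sum [3]). For compact convex sets $\mathcal K_1,\mathcal K_2$ containing the origin, $\mathcal K_1+_p\mathcal K_2$ is the compact convex set with support function $(h_{\mathcal K_1}^p+h_{\mathcal K_2}^p)^{1/p}$.

Throughout, $p\in[1,\infty)$ is fixed. We allow the value $p=2$, which [4] treats separately.

*2) Ellipsoids:* The centered ellipsoid $\mathcal E(0,Q)$ with shape matrix $Q$ has support function $\sqrt{y^\top Qy}$ and volume proportional to $\sqrt{\det Q}$. We fix symmetric positive definite $d\times d$ matrices $Q_1,Q_2$, and write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $Q_1^{-1}Q_2$. They are positive, because this matrix is similar to $Q_1^{-1/2}Q_2Q_1^{-1/2}$.

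## III. Parameterized Outer Ellipsoid

The family introduced in [4] is
$$
Q(\beta):=\Big(1+\frac1\beta\Big)^{1/p}Q_1+(1+\beta)^{1/p}Q_2,\qquad \beta>0. \tag{1}
$$

**Theorem 1.** *For every $\beta>0$, we have $\mathcal E(0,Q_1)+_p\mathcal E(0,Q_2)\subseteq\mathcal E(0,Q(\beta))$.*

*Proof.* By homogeneity, it suffices to compare the support functions at vectors $y$ with $y^\top Q(\beta)y=1$. Put $\theta_1:=\beta/(1+\beta)$, $\theta_2:=1/(1+\beta)$ and $u_j:=\theta_j^{-1/p}\,y^\top Q_jy\ge0$. Then $\theta_1+\theta_2=u_1+u_2=1$, and
$$
(y^\top Q_jy)^{p/2}=\sqrt{\theta_ju_j^p}\le\sqrt{\theta_ju_j}\le\frac{\theta_j+u_j}{2}.
$$
Summing over $j=1,2$ shows that the support function of the $p$-sum is at most $1$ at $y$. ∎

## IV. Optimal Parameterization

### A. Minimum Volume Outer Ellipsoid

We use the variable $\zeta:=\beta^{1/p}$ and the two sums
$$
A(\zeta):=\sum_{i=1}^d\frac{1}{1+\zeta\lambda_i},\qquad B(\zeta):=\sum_{i=1}^d\frac{\lambda_i}{1+\zeta\lambda_i}.
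$$
Since $Q(\beta)=(1+\zeta^{-p})^{1/p}(Q_1+\zeta Q_2)$, we have
$$
\log\det Q(\beta)=\log\det Q_1+\frac dp\log(1+\zeta^{-p})+\sum_{i=1}^d\log(1+\zeta\lambda_i).
$$
Differentiating, and using $d=A+\zeta B$, gives
$$
\frac{\partial}{\partial\zeta}\log\det Q(\zeta^p)=B-\frac{d}{\zeta+\zeta^{p+1}}=-\frac{A-\zeta^{p+1}B}{\zeta+\zeta^{p+1}}. \tag{2}
$$
We therefore study, for a real exponent $k>1$, the equation
$$
f_k(\zeta):=A(\zeta)-\zeta^kB(\zeta)=\sum_{i=1}^d\frac{1-\zeta^k\lambda_i}{1+\zeta\lambda_i}=0. \tag{3}
$$
The equation in [4, Theorem 2] is the case $k=3p-1$, while (2) calls for $k=p+1$.

**Theorem 2.** *For $k>1$ and $\lambda_1,\dots,\lambda_d>0$, the function $f_k$ decreases strictly from $d$ to $-\infty$ on $(0,\infty)$. In particular, (3) has exactly one positive root.*

*Proof.* The $i$-th summand is the continuous function
$$
\frac{1}{1+\zeta\lambda_i}-\frac{\zeta^{k-1}\lambda_i}{\zeta^{-1}+\lambda_i}.
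$$
The first fraction decreases strictly from $1$ to $0$, and the second increases from $0$ to $\infty$. ∎

By Theorem 2, the derivative (2) is negative before the root $\zeta_*$ of $f_{p+1}$ and positive after it. Hence $\beta^*_{\rm vol}:=\zeta_*^p$ is the unique global minimizer of the volume of $\mathcal E(0,Q(\beta))$.

**Remark 1** (The exponent in [4]). The derivative displayed in [4, Section IV.B] has $\beta^{3-1/p}$ where (2) has $\beta^{1+1/p}$. These agree for $p=1$. For $p>1$, a common root of $f_{3p-1}$ and $f_{p+1}$ satisfies $\zeta^{3p-1}=\zeta^{p+1}$, so the root in [4] gives the minimizer only when $\beta^*_{\rm vol}=1$.

For example, take $p=3$ and $Q_2=256\,Q_1$. The exponents $k=3p-1$ and $k=p+1$ give $\beta=1/8$ and $\beta=1/64$ respectively, and
$$
Q(1/8)=129\cdot9^{1/3}Q_1\approx268.3\,Q_1,\qquad Q(1/64)=65^{4/3}Q_1\approx261.3\,Q_1.
$$
The ellipsoids produced by the printed recursion remain valid outer bounds, by Theorem 1.

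### B. Minimum Trace Outer Ellipsoid

The trace of (1) is again of the form (1), with $d=1$ and with the scalars $\operatorname{trace}Q_1$ and $\operatorname{trace}Q_2$ as data. Solving $f_{p+1}=0$ in this case recovers the formula $\beta^*_{\rm tr}=(\operatorname{trace}Q_1/\operatorname{trace}Q_2)^{p/(p+1)}$ of [4].

## V. Algorithms and Applications

### A. Computing the Minimum Volume Outer Ellipsoid

Equation (3) reads $\zeta^k=A(\zeta)/B(\zeta)$. In the variable $\beta$, the associated recursion is
$$
\beta_{n+1}=g_k(\beta_n):=\left(\frac{\displaystyle\sum_{i=1}^d\frac{1}{1+\beta_n^{1/p}\lambda_i}}{\displaystyle\sum_{i=1}^d\frac{\lambda_i}{1+\beta_n^{1/p}\lambda_i}}\right)^{p/k}. \tag{4}
$$
We now prove the main theorem.

**Theorem 3.** *Let $k>1$ and $\lambda_1,\dots,\lambda_d>0$. The map $g_k$ has a unique fixed point $\beta_*>0$, and (4) converges to it from every $\beta_0>0$, with*
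$$
\left|\log\frac{\beta_n}{\beta_*}\right|\le k^{-n}\left|\log\frac{\beta_0}{\beta_*}\right|. \tag{5}
$$

*Proof.* With $\zeta_n:=\beta_n^{1/p}$, the recursion is $\zeta_{n+1}^k=A(\zeta_n)/B(\zeta_n)$. Its fixed points are the roots of (3), so by Theorem 2 there is exactly one, $\zeta_*$. Put $\beta_*:=\zeta_*^p$.

Replacing $\zeta_*$ by $\zeta_n$ multiplies the $i$-th term of both $A$ and $B$ by
$$
\frac{1+\zeta_*\lambda_i}{1+\zeta_n\lambda_i},
$$
which is the average of $1$ and $\zeta_*/\zeta_n$ with weights $1$ and $\zeta_n\lambda_i$. Therefore $A(\zeta_n)/A(\zeta_*)$ and $B(\zeta_n)/B(\zeta_*)$ both lie between $1$ and $\zeta_*/\zeta_n$, and so
$$
k\left|\log\frac{\zeta_{n+1}}{\zeta_*}\right|
=\left|\log\frac{A(\zeta_n)}{A(\zeta_*)}-\log\frac{B(\zeta_n)}{B(\zeta_*)}\right|
\le\left|\log\frac{\zeta_n}{\zeta_*}\right|.
$$
Iterating and multiplying by $p$ gives (5). ∎

With $k=3p-1$, this is the convergence theorem [4, Theorem 3], now with rate $1/(3p-1)$. With $k=p+1$, the limit is the volume minimizer $\beta^*_{\rm vol}$ and the rate is $1/(p+1)$. Thus [4, Algorithm 2] is repaired by changing the outer exponent of its recursion from $p/(3p-1)$ to $p/(p+1)$.

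**Remark 2** (The rate). No constant smaller than $1/k$ works in (5) for all data. Take $d=2$, $\lambda_1=L$ and $\lambda_2=1/L$, and put $\sigma:=L+1/L$. Then $A/B=(2+\sigma\zeta)/(\sigma+2\zeta)$, so $\beta_*=1$, and $\beta_1\to\beta_0^{1/k}$ as $L\to\infty$.

There is also a bound independent of the initial guess. Since $B/A$ is a weighted average of the $\lambda_i$, both $\beta_1$ and $\beta_*$ lie in $[\lambda_{\max}^{-p/k},\lambda_{\min}^{-p/k}]$. Applying (5) from $\beta_1$ gives
$$
\left|\log\frac{\beta_n}{\beta_*}\right|\le\frac{p}{k^n}\log\frac{\lambda_{\max}}{\lambda_{\min}},\qquad n\ge1.
$$

### B. Application to Reachability Analysis for Linear Systems

Consider $x(t+1)=Fx(t)+Gu(t)$ with $F$ invertible and $G\ne0$. Suppose that $x(t)\in\mathcal E(0,X)$ and $u(t)\in\mathcal E(0,U)$, where $X$ and $U$ are positive definite. Then $x(t+1)$ lies in the $1$-sum of the ellipsoids with shape matrices $Q_1=FXF^\top$ and $Q_2=GUG^\top$. With fewer inputs than states, $Q_2$ is singular, a case outside the hypotheses of the theorems in [4].

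Our proofs cover every nonzero positive semidefinite $Q_2$, for every $p$, with $\mathcal E(0,Q_2)$ defined by its support function. Each zero eigenvalue contributes the constant $1$ to $f_k$, and at least one eigenvalue is positive, so Theorem 2 persists. Since $Q(\beta)$ is still positive definite and $B>0$, the proofs of Theorems 1 and 3 and the calculation (2) are unchanged.

## VI. Conclusions

Halder's three theorems follow from three scalar observations. Containment is the inequality of arithmetic and geometric means. The root is unique because every summand of (3) decreases. The recursion converges because its numerator and denominator change by factors from the same interval, after which a $k$-th root is taken. With the exponent $k=p+1$, the recursion computes the minimum volume member of the family (1), and each step at least halves the logarithmic error, whatever the dimension and the data.

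## References

[1] F. C. Schweppe, *Uncertain Dynamic Systems*. Prentice Hall, 1973.

[2] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser, 1997.

[3] W. J. Firey, "$p$-means of convex bodies," *Math. Scand.*, vol. 10, pp. 17–24, 1962.

[4] A. Halder, "Smallest ellipsoid containing $p$-sum of ellipsoids with application to reachability analysis," arXiv:1806.07621, 2018.

[5] A. Halder, "On the parameterized computation of minimum volume outer ellipsoid of Minkowski sum of ellipsoids," arXiv:1803.08157, 2018.

[6] U. Krause, *Positive Dynamical Systems in Discrete Time: Theory, Models, and Applications*. De Gruyter, 2015.

[7] F. L. Chernousko, "Optimal guaranteed estimates of indeterminacies with the aid of ellipsoids. I," *Engineering Cybernetics*, vol. 18, no. 3, pp. 1–9, 1980.

[8] C. Durieu, E. Walter and B. Polyak, "Multi-input multi-output ellipsoidal state bounding," *J. Optim. Theory Appl.*, vol. 111, no. 2, pp. 273–303, 2001.

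[9] T. Kaminaga and H. Sasahara, "Scalable outer approximation of Minkowski sums of matrix ellipsoids for data-driven control," arXiv:2604.15586, 2026.

[10] T. Kaminaga and H. Sasahara, "Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control," arXiv:2611.02553, 2026.

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," arXiv:1412.0588, 2014.

[12] N. S. Manoj and M. Ovsiankin, "The change-of-measure method, block Lewis weights, and approximating matrix block norms," arXiv:2311.10013, 2023.

[13] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, vol. 14, pp. 438–443, 1963.
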